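# A short proof of polynomial solvability for the recourse problem of a hybrid energy system

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper concerns the two-stage robust sizing of a stand-alone energy system with one battery bank and a fuel generator of unlimited power and constant unit cost. Billionnet, Costa and Poirion showed that, when the demand has an integer budget of uncertainty, the recourse problem can be solved in polynomial time. We give a short, self-contained proof of this result and of the description of the value function on which it rests. For a fixed scenario, the optimal fuel consumption is the larger of two terms, one referring to a full battery and the other to an empty one. Maximizing this identity over the scenarios gives both results at once. For $T$ periods and a budget $\bar\delta$, the algorithm takes $O((\bar\delta+1)(T-\bar\delta+1))$ operations. The same identity turns the whole sizing problem into a mixed-integer linear program of polynomial size with three integer variables.

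# 1 Introduction

An energy system with no connection to the grid relies on wind, sun and storage, and burns fuel whenever they fall short. Sizing it under uncertainty is a two-stage problem: the equipment is bought first, and it is operated once the scenario is known. With a budget of uncertainty [2], evaluating a given design is a max-min problem, called the recourse problem, which is difficult in general [3, 10]. Special cases have therefore received attention. In [1], dynamic programming is applied to the adversarial problem of lot-sizing and related models. In [5], a production planning problem with uncertain cumulative demands is reduced to a longest path problem and then to a linear program. In [8], polynomial cases are obtained for uncertainty sets that have a state-space representation.

In [4], Billionnet, Costa and Poirion study a system made of wind turbines, photovoltaic (PV) panels, a battery bank and a generator. Their main theoretical result is that the recourse problem can be solved in $O(\bar\delta(T-\bar\delta+1)+T^2)$ operations. It rests on their Proposition 2: as a function of the initial battery load, the worst-case cost decreases with a known slope and then becomes constant, so two values determine it. To prove this, they substitute the greedy battery dynamics into the value function and follow its breakpoint through nested minima and maxima. They do so first for the extreme budgets and then for the others, and end with a four-case comparison of two such functions. We know of no other proof.

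In this paper, we replace that analysis by a single identity for a fixed scenario (Proposition 1), in which no budget appears. Its right-hand side uses only sums and maxima, and only the two loads "empty" and "full". The maximum over the scenarios therefore passes through it, and the result displays both the algorithm and the shape of the value function. No breakpoint has to be followed. We use no lemma of [4], and the optimality of the greedy rule is proved along the way.

Several ingredients are not ours. The model, the sufficiency of the two extreme loads and the indexing by the remaining budget come from [4]. The greedy rule appears there too, and its optimality is proved for related storage models in [9] and [11]. The reduction to 0-1 scenarios is known from [10]. Finally, our identity is a one-step relative of the formula of Le Boudec and Thiran [6, Chapter 9], which expresses the losses of a finite buffer as a maximum over families of disjoint time intervals.

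In Section 2 we recall the model. In Section 3 we prove the identity, and in Section 4 we deduce the main theorem, which completes the new proof. In Sections 5 and 6 we draw consequences for the sizing problem and for other uncertainty sets.

# 2 System operation and robust model

We keep the notation of [4]. A design $x=(x^p,x^w,x^b)$ gives the numbers of PV panels, wind turbines and battery elements. Their unit costs are $C^p,C^w,C^b$, and they are bounded by $N^p_{max},N^w_{max},N^b_{max}$. In period $t=1,\dots,T$, a panel produces $E^p_t$ and a turbine produces $E^w_t$.

A battery element has capacity $K\ge0$. In one period it can take in at most $E^{in}\ge0$ and release at most $E^{out}\ge0$. Only a fraction $\gamma$ of the released energy is usable, with $0<\gamma\le1$. The generator has unlimited power and a constant unit cost $C^g>0$.

The demand in period $t$ is $D_t+\delta_t\Delta_t$, where $D_t,\Delta_t\ge0$ are given. A scenario is a vector $\delta\in[0,1]^T$ with $\sum_t\delta_t\le\bar\delta$. The budget $\bar\delta$ is an integer between $0$ and $T$.

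Except in Section 5, $x$ is fixed, and we write $K,E^{in},E^{out}$ for the values $x^bK,\,x^bE^{in},\,x^bE^{out}$ of the whole bank. The net demand, which may have either sign, is

$$\hat d_t=\hat D_t+\delta_t\Delta_t,\qquad\text{where }\hat D_t=D_t-E^p_tx^p-E^w_tx^w .$$

In period $t$, the operator chooses the charge $e^{in}_t$, the discharge $e^{out}_t$ and the generator output $e^g_t$. The load at the end of the period is $e^b_t$. Starting period $\tau$ with a load $\beta\in[0,K]$, the least fuel consumption is

$$
F_\tau(\beta)=\left|\begin{array}{lll}
\min\ \sum_{t=\tau}^T e^g_t\\[2pt]
e^g_t-e^{in}_t+\gamma e^{out}_t\ge\hat d_t, & t=\tau,\dots,T & (1)\\[2pt]
0\le e^{in}_t\le E^{in},\quad 0\le e^{out}_t\le E^{out},\quad e^g_t\ge0, & t=\tau,\dots,T & (2)\\[2pt]
e^b_t=e^b_{t-1}+e^{in}_t-e^{out}_t,\quad 0\le e^b_t\le K, & t=\tau,\dots,T & (3)\\[2pt]
e^b_{\tau-1}=\beta .
\end{array}\right.
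$$

This linear program is feasible and bounded. Its value depends on the scenario only through $\delta_\tau,\dots,\delta_T$. For an integer $\zeta\ge0$, the worst-case cost is

$$v(\tau,\zeta,\beta)=C^g\max\Big\{F_\tau(\beta):\ \delta_\tau,\dots,\delta_T\in[0,1],\ \sum_{t=\tau}^T\delta_t\le\zeta\Big\}.$$

We set $F_{T+1}=0$ and $v(T+1,\cdot,\cdot)=0$. The *recourse problem* $R(x)$ asks for $v(1,\bar\delta,0)$. The *robust problem* $RP$ asks for a design minimizing $C^px^p+C^wx^w+C^bx^b+v(1,\bar\delta,0)$.

# 3 The problem with a fixed scenario

We begin with an elementary observation.

**Remark 1.** *If $h(\beta)=\max(q,\,p-c\beta)$ with $c\ge0$, then $h(\beta)=\max\big(h(K),\,h(0)-c\beta\big)$ for all $\beta\in[0,K]$.*

Indeed, the last expression equals $\max(q,\ p-cK,\ q-c\beta,\ p-c\beta)$, and its two middle terms are redundant.

Now define two convex functions of a net demand $d$:

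$$u(d)=\max(0,\ d-\gamma E^{out}),\qquad r(d)=\max(d,\ \gamma d,\ -\gamma E^{in}).$$

The first will bound the fuel used in one period. The second will bound the fuel used plus the decrease in usable stored energy.

**Proposition 1.** *For any real net demands, any $\tau\in\{1,\dots,T\}$ and any $\beta\in[0,K]$,*

$$F_\tau(\beta)=\max\Big(u(\hat d_\tau)+F_{\tau+1}(K),\ \ r(\hat d_\tau)-\gamma\beta+F_{\tau+1}(0)\Big).\tag{4}$$

*Moreover, the greedy decision given in the proof is optimal in period $\tau$.*

*Proof.* We use backward induction on $\tau$. Put $d=\hat d_\tau$, $P=F_{\tau+1}(0)$ and $Q=F_{\tau+1}(K)$, and omit the index $\tau$ from the variables. On $[0,K]$ we have $F_{\tau+1}(b)=\max(Q,\,P-\gamma b)$. This is clear if $\tau=T$, and otherwise it follows from the induction hypothesis and Remark 1. Hence $F_\tau(\beta)$ is the minimum, over the feasible decisions of period $\tau$, of

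$$e^g+F_{\tau+1}(e^b)=\max\big(e^g+Q,\ \ e^g-\gamma e^b+P\big).\tag{5}$$

Every feasible decision satisfies

$$\text{(a)}\quad e^g\ge u(d),\qquad\qquad\text{(b)}\quad e^g-\gamma e^b\ge r(d)-\gamma\beta .$$

Inequality (a) follows from (1) and (2). By (3), inequality (b) says that $e^g-\gamma e^{in}+\gamma e^{out}\ge r(d)$. Since $\gamma\le1$, the left-hand side is at least the left-hand side of (1), and also at least $\gamma$ times it. It is thus at least $d$ and at least $\gamma d$. By (2), it is also at least $-\gamma E^{in}$, which proves (b).

So (5) is never below the right-hand side of (4), and it equals that value when (a) and (b) are both tight. It remains to check that the following feasible decision, the greedy one, does not exceed that value.

- If $d\ge0$, take $e^{in}=0$, $e^{out}=\min(\beta,E^{out},d/\gamma)$ and $e^g=d-\gamma e^{out}$. Here $r(d)=d$, so (b) is tight. If $e^{out}<\beta$, then (a) is tight too. Otherwise the battery ends empty, and $e^g+F_{\tau+1}(0)$ is the second term of (4).

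- If $d<0$, take $e^g=e^{out}=0$ and $e^{in}=\min(K-\beta,E^{in},-d)$. Here $u(d)=0$, so (a) is tight. If $e^{in}<K-\beta$, then $-\gamma e^{in}=r(d)$ and (b) is tight too. Otherwise the battery ends full, and $e^g+F_{\tau+1}(K)$ is the first term of (4). □

# 4 Solving the recourse problem

We can now prove the main result. Part (ii) is Proposition 2 of [4]. Part (iii) is the polynomial solvability theorem of [4], with the additive term $T^2$ removed from the cost of solving $R(x)$.

**Theorem 1.** *In the model of Section 2, fix a design $x$. Let $1\le\tau\le T$, let $\zeta\ge0$ be an integer and let $\beta\in[0,K]$.*

*(i) We have*

$$
v(\tau,\zeta,\beta)=\max_{\substack{j\in\{0,1\}\\ j\le\zeta}}\ \max\left\{\begin{array}{l}
C^gu(\hat D_\tau+j\Delta_\tau)+v(\tau+1,\zeta-j,K),\\[3pt]
C^gr(\hat D_\tau+j\Delta_\tau)-\gamma C^g\beta+v(\tau+1,\zeta-j,0)
\end{array}\right\}.\tag{6}
$$

*(ii) We have $v(\tau,\zeta,\beta)=C-\gamma C^g\min(\beta,B)$, where*

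$$C=v(\tau,\zeta,0)\ge0,\qquad B=\frac{v(\tau,\zeta,0)-v(\tau,\zeta,K)}{\gamma C^g}\in[0,K].$$

*(iii) The value of $R(x)$, a worst scenario and an optimal operation for that scenario can be computed in $O((\bar\delta+1)(T-\bar\delta+1))$ arithmetic operations and comparisons. All the functions $v(\tau,\zeta,\cdot)$ with $\zeta\le T-\tau+1$ can be computed in $O(T^2)$ such operations.*

*Proof.* (i) Since $u$ and $r$ are convex, (4) shows by induction that $F_\tau(\beta)$ is convex in $\delta$. Its maximum is therefore attained at a vertex of the budget polytope, and these vertices are 0-1 vectors because $\zeta$ is an integer. Now maximize (4), first over $\delta_{\tau+1},\dots,\delta_T$ for a fixed $\delta_\tau=j$, and then over $j$. Maxima commute, and we obtain (6).

(ii) As a function of $\beta$, the right-hand side of (6) has the form $\max(q,\,p-\gamma C^g\beta)$. By Remark 1,

$$v(\tau,\zeta,\beta)=\max\big(v(\tau,\zeta,K),\ v(\tau,\zeta,0)-\gamma C^g\beta\big),$$

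which is the stated formula. Taking $\beta=0$ gives $B\ge0$, and taking $\beta=K$ gives $B\le K$. Finally, $C\ge0$ because it is a fuel cost.

(iii) Apply (6) with $\beta\in\{0,K\}$, for $\tau=T$ down to $1$. A budget larger than the number of remaining periods is replaced by that number. Each pair $(\tau,\zeta)$ takes constant time and there are $O(T^2)$ pairs, so (ii) gives the second claim.

Starting from $(1,\bar\delta)$, the recurrence only meets pairs with $0\le\zeta\le\bar\delta$ and $\bar\delta-\zeta+1\le\tau\le T-\zeta+1$. There are $(\bar\delta+1)(T-\bar\delta+1)$ of them, and this number exceeds $T$.

To obtain a worst scenario, start at $(1,\bar\delta,0)$. At $(\tau,\zeta,\beta)$, choose a term attaining the maximum in (6), set $\delta_\tau=j$, and move to the triple appearing in that term. By (4) and backward induction, the resulting scenario satisfies $C^gF_\tau(\beta)\ge v(\tau,\zeta,\beta)$ at each visited triple, so it is a worst one. The greedy decisions of Proposition 1 then give an optimal operation. These two passes take $O(T)$ operations. □

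Every value computed by (6) is a sum of $O(T)$ terms read from single periods. For rational data, the algorithm is therefore also polynomial in the bit model.

# 5 Solving the robust problem

In [4], $RP$ is solved by constraint generation. Since (6) contains no minimum, it can also be written directly as linear constraints. This is the usual passage from a longest path recurrence to a linear program, used for instance in [5].

Here $x$ is variable, and $K,E^{in},E^{out}$ refer again to one element. For $j\in\{0,1\}$, put

$$
\begin{aligned}
d_{t,j}(x)&=D_t+j\Delta_t-E^p_tx^p-E^w_tx^w,\\
u_{t,j}(x)&=\max\big(0,\ d_{t,j}(x)-\gamma E^{out}x^b\big),\\
r_{t,j}(x)&=\max\big(d_{t,j}(x),\ \gamma d_{t,j}(x),\ -\gamma E^{in}x^b\big).
\end{aligned}
$$

Consider the following program, where $1\le t\le T$, $0\le\zeta\le\bar\delta$, and $j\in\{0,1\}$ with $j\le\zeta$:

$$
CRP\ \left|\begin{array}{ll}
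\min\ C^px^p+C^wx^w+C^bx^b+C^gP_{1,\bar\delta}\\[2pt]
Q_{t,\zeta}\ge u_{t,j}(x)+Q_{t+1,\zeta-j} & (7)\\[2pt]
P_{t,\zeta}\ge r_{t,j}(x)+P_{t+1,\zeta-j} & (8)\\[2pt]
Q_{t,\zeta}\le P_{t,\zeta}\le Q_{t,\zeta}+\gamma Kx^b & (9)\\[2pt]
P_{T+1,\zeta}=Q_{T+1,\zeta}=0\\[2pt]
x^p\le N^p_{max},\quad x^w\le N^w_{max},\quad x^b\le N^b_{max},\quad x\in\mathbb N^3 .
\end{array}\right.
$$

Each constraint (7) stands for two linear inequalities, and each constraint (8) for three. Thus $CRP$ is a mixed-integer linear program with three integer variables and $O(T(\bar\delta+1))$ real variables and constraints.

**Proposition 2.** *The problems $RP$ and $CRP$ have the same optimal value and the same optimal designs. For rational data, $RP$ can be solved in polynomial time.*

*Proof.* Fix $x$, and put $P^*_{t,\zeta}=v(t,\zeta,0)/C^g$ and $Q^*_{t,\zeta}=v(t,\zeta,Kx^b)/C^g$. Let $U$ and $W$ be the maxima over $j$ of the right-hand sides of (7) and (8), evaluated at $(P^*,Q^*)$. By (6),

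$$P^*_{t,\zeta}=\max(U,W),\qquad Q^*_{t,\zeta}=\max(U,\ W-\gamma Kx^b).$$

Hence $(P^*,Q^*)$ is feasible.

Conversely, let $(P,Q)$ be feasible and at least $(P^*,Q^*)$ at index $t+1$. Then (7) and (8) give $Q_{t,\zeta}\ge U$ and $P_{t,\zeta}\ge W$. With (9), we get $P_{t,\zeta}\ge P^*_{t,\zeta}$ and $Q_{t,\zeta}\ge Q^*_{t,\zeta}$. By backward induction, the least feasible value of $C^gP_{1,\bar\delta}$ is $v(1,\bar\delta,0)$, which proves the first claim.

The second claim follows from Lenstra's theorem [7]: a mixed-integer linear program with rational data and a fixed number of integer variables can be solved in polynomial time, whatever the number of its real variables. □

# 6 Other uncertainty sets

It is stated in [4], without details, that the recourse problem remains polynomial for two further uncertainty sets. Both statements follow from (4), which holds for each scenario separately. We fix $x$ again and describe the scenarios by a graph, in the spirit of [8].

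**Proposition 3.** *Consider a digraph with layers $V_1=\{s\},V_2,\dots,V_{T+1}$ and $m$ arcs, each going from one layer to the next and labelled by a net demand. Suppose that every node lies on a path from $s$ to $V_{T+1}$, and that the scenarios are the label sequences of these paths. Then the worst-case cost can be computed in $O(m)$ operations.*

*Proof.* For $y\in V_t$, let $G(y,\beta)$ be the maximum of $F_t(\beta)$ over the paths from $y$ to $V_{T+1}$. Thus $G=0$ on $V_{T+1}$. Maximizing (4) gives

$$G(y,\beta)=\max_{y\xrightarrow{\,d\,}y'}\ \max\big(u(d)+G(y',K),\ \ r(d)-\gamma\beta+G(y',0)\big).$$

We evaluate this for $\beta\in\{0,K\}$, layer by layer, and return $C^gG(s,0)$. □

In the first set, production is also uncertain. The net demand is $\hat D_t+\delta_t\Delta_t+\phi_t\Phi_tx^p+\omega_t\Omega_tx^w$, where $\Phi_t$ and $\Omega_t$ are given and $\delta,\phi,\omega\in[0,1]^T$ have integer budgets $\bar\delta,\bar\phi,\bar\omega\le T$. Convexity again allows us to keep only 0-1 vectors. A node records the three remaining budgets, so $m=O(T(\bar\delta+1)(\bar\phi+1)(\bar\omega+1))$.

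In the second set, $\delta$ is a 0-1 vector with budget $\bar\delta$ that changes value at most $H\le T$ times. A node records the remaining budget, the remaining number of changes and the previous value of $\delta$. After deleting the nodes that lie on no complete path, we have $m=O(T(\bar\delta+1)(H+1))$.

# 7 Conclusion

We gave a new proof of the theorem of Billionnet, Costa and Poirion, based on identity (4). The identity follows from two linear inequalities and the greedy decision. The shape of the value function and the polynomial algorithm are then obtained by exchanging two maxima.

The argument needs a single battery bank, a constant rate of return and a constant unit fuel cost, which together give the value function only one nonzero slope. We have not tested $CRP$ numerically, and it remains to be seen how it compares with constraint generation on year-long instances.
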